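# Sharp amplitude exponents for the control of material flow systems with symmetric random couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the growth rate of an unstable material flow network can be lowered if each unit varies its two stock-control parameters in time by at most $\delta$, on a schedule chosen with knowledge of the couplings. We treat the linearised, fully connected Gaussian model of Anand and Galla with $N$ units. For symmetric couplings and no budget term, the optimal growth rate has three explicit plateaus, separated at $\delta=N^{-2/3+o(1)}$ and $\delta=N^{-1/5+o(1)}$. Below the second threshold no schedule gives stability. Above it, a schedule of polynomial period makes all non-trivial modes decay at the rate set by the trace, at any fixed coupling strength. A small budget term $\gamma$ moves this threshold to order $\sqrt\gamma+N^{-1/5+o(1)}$. For partially correlated couplings the barrier of order $\sqrt\gamma$ is absent.

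## 1 Introduction

A policy designed to damp economic fluctuations need not be constant in time. It is therefore natural to ask how much a policy must vary before it achieves more than a fixed rule does.

Helbing et al. [1] proposed a model in which production units adjust their output and prices in response to their stocks. Anand and Galla [2] placed it on random networks and computed its phase diagram for constant, homogeneous policies. As in May's work on ecosystems [3], stability is lost once the variability $J$ of the couplings is too large.

Time dependence is a classical means of stabilisation. Strong vibrations or noise can lower a growth rate towards the normalised trace [4,5], and Brockett [6] asked when time-varying gains stabilise a given system. The closest work for weak perturbations is that of Bochi and Viana [7] and Bochi and Morris [8], which develops ideas of Millionshchikov and Mañé. They show that small unrestricted perturbations merge Lyapunov exponents unless a dominated splitting prevents this. These results are in fixed dimension. For large networks, recent studies consider fluctuating couplings [9], periodic environments [10] and static heterogeneity [11]. We know of no work that determines how the least stabilising amplitude of local gains scales with the size of a random network.

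We answer this question for the fully connected model of [2] with symmetric couplings, by proving lower bounds and matching constructions. The least amplitude is $N^{-1/5+o(1)}$ when the budget term vanishes. This is far larger than the level spacing of the coupling matrix, even at its edge. The reason is that stocks integrate flows, and policies act only through stocks. Slowly growing modes barely affect the stocks, and so they are hard to control.

Sect. 2 defines the model, and Sect. 3 develops the lower bound and the control constructions. The theorems are stated and proved in Sect. 4 and discussed in Sect. 5. The random matrix estimates are proved in Appendix A.

## 2 Model Definitions

### 2.1 Set-up of time-dependent control policies

Let $s,q,p\in\mathbb R^N$ be the deviations of stocks, production rates and prices from the fixed point. Write the input-output matrix as $U-I$. We replace the sensitivities $\nu$ and $\mu$ of unit $i$ by $\nu+u_i(t)$ and $\mu+v_i(t)$. The linearised equations of [2] become

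$$\dot s=(I-U)q+\hat d\,p,\qquad \dot q_i=-(\nu+u_i)s_i-(\mu+v_i)\dot s_i-\gamma q_i,\qquad \dot p=\dot q/\alpha .$$

Here $\nu,\mu,\alpha>0$ and $\hat d\ge0$ are fixed. The budget term $\gamma\ge0$ is constant in time. We call a measurable pair $(u,v)$ a *modulation*, and $\sup_{i,t}\max(|u_i|,|v_i|)$ its *amplitude*. It may depend on $U$.

The vector $p-q/\alpha$ is conserved, which accounts for the $N$ zero modes of [2]. We discard these modes by setting it to zero. Then

$$\dot s=Mq,\qquad M=mI-U,\qquad m=1+\hat d/\alpha .$$

The matrix $M$ is almost surely invertible. With $s=My$ and $\xi=(y,q)$ we obtain

$$\dot\xi=L\xi+(0,f),\qquad L=\begin{pmatrix}0&I\\-\nu M&-\mu M-\gamma\end{pmatrix},\qquad f_i=-u_is_i-v_i\dot s_i. \tag{1}$$

Let $\Phi(t)$ be the propagator of Eq. (1). The optimal growth rate is

$$\Lambda(\delta)=\inf\ \limsup_{t\to\infty}t^{-1}\log\|\Phi(t)\|,$$

where the infimum is over all modulations of amplitude at most $\delta$.

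### 2.2 Structure of interaction matrices

We use the Gaussian ensemble of [2] on the complete graph. Let $X$ have zero diagonal and independent centred Gaussian pairs $(X_{ij},X_{ji})$, with variances $J^2/N$ and correlation $\Gamma\in(-1,1]$. Flux balance is imposed by centring each row:

$$U=X-r\mathbf 1^T+\operatorname{diag}(r),\qquad r=X\mathbf 1/(N-1).$$

Thus $U_{ii}=0$ and $U\mathbf 1=0$. Symmetric couplings correspond to $\Gamma=1$.

"With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. The letters $c,C$ denote positive constants that depend only on $J,\Gamma,m,\mu,\nu$ and may change from line to line. We always assume $\gamma\le\gamma_0$, for a small constant $\gamma_0\le\min(1,\nu/2\mu)$.

**Lemma 1.** *Fix $\varepsilon>0$. The following hold w.h.p.*

*(i) $\|M\|\le C$, $\|M^{-1}\|\le N^C$ and $\min_{i,j}|M_{ij}|\ge N^{-3}$.*

*(ii) Let $\Gamma=1$ and $e=\mathbf 1/\sqrt N$. With respect to $\mathbb Re\oplus e^\perp$,*

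$$M=\begin{pmatrix}m&b^T\\0&M'\end{pmatrix},$$

*where $M'$ is symmetric with eigenvalues $z_1<\dots<z_{N-1}$. Each $z_j$ lies within $N^{-2/3+\varepsilon}\min(j,N-j)^{-1/3}$ of the $j/N$ quantile of the semicircle law on $[m-2J,m+2J]$.*

*(iii) Let $|\Gamma|<1$. The spectrum of $M$ is within Hausdorff distance $\varepsilon$ of the filled ellipse $\mathcal E$ with centre $m$, real semi-axis $J(1+\Gamma)$ and imaginary semi-axis $J(1-\Gamma)$.*

We refer to the estimate in (ii) as rigidity. In that case let $\psi_j$ be orthonormal eigenvectors of $M'$. They are left eigenvectors of $M$. For $z_j\le m/2$ the right eigenvectors are $\varphi_j=\psi_j+(b\cdot\psi_j)e/(z_j-m)$, and hence

$$\|a\|\le\Big\|\sum_{z_j\le m/2}a_j\varphi_j\Big\|\le C\|a\|. \tag{2}$$

The next statement is a version, for this ensemble, of the no-gaps delocalisation of Rudelson and Vershynin [12]. We write $x_D$ for the restriction of $x$ to a set $D$ of coordinates.

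**Lemma 2.** *W.h.p., for all sets $D$ of $\lfloor0.49N\rfloor$ coordinates, all $z\in\mathbb C$ and all $x\in\mathbb C^N$,*

$$\|(M-z)x\|+\|x_D\|\ge c\|x\|.$$

*The same holds for $M^T$.*

From now on we work on these events. All arguments outside the appendix are deterministic.

## 3 Model Solutions

### 3.1 Linear stability analysis

As in [2], each eigenvalue $z$ of $M$ gives two eigenvalues $\lambda_\pm(z)$ of $L$. They are the roots of

$$\chi_z(\lambda)=\lambda(\lambda+\gamma)+(\mu\lambda+\nu)z,$$

labelled so that $\operatorname{Re}\lambda_+\ge\operatorname{Re}\lambda_-$. If $M\varphi=z\varphi$, the real and imaginary parts of $(\varphi,\lambda_\pm\varphi)$ span an invariant line or plane $W^\pm(z)$. We call it a *mode*, and $\operatorname{Re}\lambda_\pm(z)$ its *rate*.

For $z>0$ both rates are negative. For $z<0$ we have $\lambda_-<0<\lambda_+$ and $\lambda_+-\lambda_-\ge2\sqrt{\nu|z|}$. Moreover,

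$$\lambda_+(z)=x\iff |z|=\zeta(x):=\frac{x(x+\gamma)}{\nu+\mu x}. \tag{3}$$

The function $\zeta$ is increasing, with bounded derivative. Since $M_{ii}=m$, Liouville's formula for $\det\Phi$ gives

$$\Lambda(\delta)\ge\lambda_{\rm tr}-m\delta/2,\qquad \lambda_{\rm tr}:=\frac{\operatorname{tr}L}{2N}=-\frac{\mu m+\gamma}2. \tag{4}$$

We put $|\xi|_M=\|(My,Mq)\|=\|(s,\dot s)\|$. For amplitudes at most one, $(s,\dot s)$ obeys a closed linear system with bounded coefficients. Thus $|\xi|_M$ changes by at most a constant factor in unit time.

### 3.2 A lower bound on the growth rate

We combine the small-gain argument of robust control [13] with an estimate of volume growth.

**Proposition 3.** *Let $\Gamma=1$, $x\ge0$, $x+\gamma>0$ and $\zeta=\zeta(x)$. Suppose that exactly $k\ge1$ of the $z_j$ lie below $-\zeta$, and that*

$$\theta:=\min_{z_j<0}\big|1-\zeta/|z_j|\big|>0.$$

*If $\delta\le c\min(\theta,\sqrt{x+\gamma})$, then*

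$$\Lambda(\delta)\ge\frac1k\sum_{j\le k}\left[\lambda_+(z_j)-\frac{C\delta}{\sqrt{1-\zeta/|z_j|}}\right]. \tag{5}$$

*Proof.* The transfer function from $f$ to $s$ is $h_\lambda(M)$, where $h_\lambda(z)=z/\chi_z(\lambda)$. Take $\lambda=x+i\omega$. For $z>0$,

$$\operatorname{Re}\frac{\bar\lambda+\gamma}{h_\lambda(z)}=\frac{x|\lambda+\gamma|^2}z+\mu|\lambda|^2+\mu\gamma x+\nu(x+\gamma).$$

Hence $1/|h_\lambda(z)|\ge c(|\lambda|+\sqrt{x+\gamma})$. For an eigenvalue $z<0$ the two roots are real, so

$$\frac1{|h_\lambda(z)|}=\frac{|\lambda-\lambda_+||\lambda-\lambda_-|}{|z|}\ge\frac{\max(|\chi_z(x)|,\omega^2)}{|z|}\ge\max(\nu\theta,c\omega^2).$$

The off-diagonal block of $h_\lambda(M)$ is $b^T$ times the divided difference

$$\frac{h_\lambda(m)-h_\lambda(z)}{m-z}=\frac{1-(\mu\lambda+\nu)h_\lambda(z)}{\chi_m(\lambda)},$$

evaluated at $z=M'$. Also $|\chi_m(\lambda)|\ge c(1+|\lambda|)^2$. Together these bounds give

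$$(1+|\lambda|)\,\|h_\lambda(M)\|\le\mathcal K:=C/\min(\theta,\sqrt{x+\gamma}). \tag{6}$$

No eigenvalue of $L$ has real part $x$. Those with larger real part are $\lambda_j=\lambda_+(z_j)$ for $j\le k$. Their eigenvectors and dual functionals are

$$w_j=(\varphi_j,\lambda_j\varphi_j),\qquad \ell_j(y,q)=\frac{\psi_j\cdot(q-\lambda_-(z_j)y)}{\lambda_+(z_j)-\lambda_-(z_j)}.$$

Let $\Pi=\sum_{j\le k}w_j\ell_j$, with range $V$. Fix any modulation of amplitude at most $\delta$. A solution with $\xi(0)\in V$ satisfies, for $0\le t\le T$,

$$\xi(t)=\xi^0(t)+\int_0^te^{(t-\tau)L}(I-\Pi)(0,f)\,d\tau-\int_t^Te^{(t-\tau)L}\Pi(0,f)\,d\tau,$$

where $\xi^0(t)=e^{(t-T)L}\Pi\xi(T)$. The kernel of the two integrals has two-sided Laplace transform $(\lambda-L)^{-1}$ on $\operatorname{Re}\lambda=x$.

Put $\|\xi\|_x^2=\int_0^Te^{2x(T-t)}|\xi(t)|_M^2\,dt$. Plancherel's theorem and Eq. (6) give $\|\xi\|_x\le\|\xi^0\|_x+2\mathcal K\delta\|\xi\|_x$. By the assumption on $\delta$,

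$$\|\xi\|_x\le2\|\xi^0\|_x.$$

It follows that $Y(T)=\Pi\Phi(T)|_V$ is invertible. Let $\xi_j$ be the solution starting in $V$ with $\Pi\xi_j(T)=w_j$, and let $f_j$ be its forcing term. For $T\ge1$ the same inequality gives

$$|\xi_j(T)|_M\le\frac{C|z_j|}{\sqrt{\lambda_j-x}}\le\frac{C|z_j|}{\sqrt{|z_j|-\zeta}}.$$

Finally,

$$\frac d{dT}\log|\det Y|=\sum_{j\le k}\big[\lambda_j+\ell_j(0,f_j(T))\big],\qquad |\ell_j(0,f_j(T))|\le\frac{C\delta\,|\xi_j(T)|_M}{\sqrt{|z_j|}}.$$

Since $|\det Y(T)|\le\|\Pi\|^k\|\Phi(T)\|^k$, Eq. (5) follows. ∎

### 3.3 Steering a single trajectory

We show that, on one trajectory, the diagonal modulation $u$ is as effective as an arbitrary matrix feedback from $(s,\dot s)$, up to a factor independent of $N$. This rests on an overlap estimate.

**Lemma 4.** *Let $s$ be a real solution of $\ddot s+(\mu M+\gamma)\dot s+\nu Ms=0$, and let $a$ solve the same equation with $M^T$. If $\|(s,\dot s)(0)\|=\|(a,\dot a)(0)\|=1$, then*

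$$\int_0^1\sum_i|s_i(t)\,a_i(1-t)|\,dt\ge c.$$

*Proof.* Let $D$ be as in Lemma 2. We first check a uniform form of the Hautus observability test:

$$\|(\lambda-L)(y,q)\|+\|y_D\|\ge c\|(y,q)\|\qquad(\lambda\in\mathbb C). \tag{7}$$

This is clear for $|\lambda|\ge\|L\|+1$. For smaller $\lambda$ the first term controls $q-\lambda y$ and $[\lambda(\lambda+\gamma)+(\mu\lambda+\nu)M]y$. If $|\mu\lambda+\nu|$ is below a small constant, the matrix in brackets has bounded inverse, because $\gamma\le\nu/2\mu$. Otherwise we divide by $\mu\lambda+\nu$ and use Lemma 2.

Now put $w(t)=(s,\dot s)(t)=e^{tL}w(0)$. For small $\kappa>0$, let $t_0$ maximise $e^{-\kappa t^2}\|w(t)\|$ over $\mathbb R$. Then $\|w(t_0)\|\ge1$, and $\beta=2\kappa t_0$ satisfies $|\beta|\le\|L\|$. Define

$$F(\tau)=e^{-\beta\tau-2\kappa\tau^2}\,w(t_0+\tau)/\|w(t_0)\|.$$

Maximality gives $\|F(\tau)\|\le e^{-\kappa\tau^2}$. On $[0,1]$ we have $\|F\|\ge c$, uniformly in $\kappa\le1$. Moreover $(\partial_\tau+\beta-L)F=-4\kappa\tau F$ has $L^2$ norm $O(\kappa^{1/4})$.

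Apply Eq. (7) to the Fourier transform of $F$, and fix $\kappa$ small enough. The first component of $F$, restricted to $D$, then has $L^2$ norm at least $c$. By the Gaussian bound on $F$, there is a constant $t_1$ such that

$$\max_{|t|\le t_1}\|s_D(t)\|\ge c.$$

This holds for every $D$. Hence at least $0.51N$ indices satisfy $\max_{|t|\le t_1}|s_i(t)|\ge c/\sqrt N$. The same is true of $a$, so at least $0.02N$ indices have both properties.

On the complex disc $|t|\le t_1+2$, Taylor expansion gives $\sum_i\sup|s_i|^2\le C$, and likewise for $a$. After discarding at most $0.01N$ indices, we may assume that $\sqrt Ns_i$ and $\sqrt Na_i$ are bounded by $C$ on this disc. By Montel's theorem they lie in a fixed compact family of analytic functions that does not contain zero. The functional $\int_0^1|g(t)h(1-t)|\,dt$ is continuous and positive on pairs from this family. Each remaining index therefore contributes at least $c/N$. ∎

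We shall use Graves' open mapping theorem [14] in the following form. Suppose that a smooth map $\Psi$ between Banach spaces has second derivative bounded by $B$ on the ball of radius $\delta$. Suppose also that $\Psi'(0)$ maps the unit ball onto a set containing the ball of radius $A$. If $\delta\le A/2B$, then the image of the ball of radius $\delta$ contains the ball of radius $A\delta/2$ about $\Psi(0)$.

**Proposition 5.** *There are constants $c,\delta_0>0$ with the following property. Let $\delta\le\delta_0$ and $\eta=c\delta$. If $\|\xi'-e^L\xi\|\le2\eta|\xi|_M$, then a modulation with $v=0$ and amplitude at most $\delta$ carries $\xi$ to $\xi'$ in unit time.*

*Proof.* Let $\Psi(u)=\Phi(1)\xi$ for $u\in L^\infty$. The forcing $f$ depends on the state only through $(s,\dot s)$, so the second derivative of $\Psi$ is bounded by $C|\xi|_M$.

For a unit vector $w$, let $a(t)$ be the second component of $e^{tL^T}w$. It solves the equation of Lemma 4 with $M^T$, and $\|(a,\dot a)(0)\|\ge c$. We have

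$$w\cdot\Psi'(0)u=-\int_0^1\sum_iu_i(t)s_i(t)a_i(1-t)\,dt.$$

By Lemma 4 the supremum over $\|u\|_\infty\le1$ is at least $c|\xi|_M$. The image of the unit ball under $\Psi'(0)$ is compact and convex, so it contains the ball of this radius. Graves' theorem completes the proof. ∎

For the rest of Sect. 3 assume $1/N\le\delta\le\delta_0$. For subspaces of $\mathbb R^{2N}$, write $V_1\to V_2$ if any non-zero vector of $V_1$ can be carried to a multiple of any non-zero vector of $V_2$ in time at most $N^C$, with $v=0$ and amplitude at most $\delta$. A chain of $O(N)$ arrows is again an arrow.

Call a linear map $F$ of a subspace $V$ into itself *admissible* if $\|F\xi-e^L\xi\|\le\eta|\xi|_M$ on $V$. Part (i) of the next lemma is a quantitative form of the exchange of directions in [7].

**Lemma 6.** *(i) Let $F$ be admissible, with invariant subspaces $V_1$ and $V_2$. If no eigenvalue on $V_1$ exceeds any eigenvalue on $V_2$ in modulus, then $V_1\to V_2$.*

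*(ii) Let $W,W'$ be modes with $|\xi|_M\ge\sigma\|\xi\|$ on $W+W'$. If the rate of $W$ exceeds that of $W'$ by at most $c\delta\sigma$, then $W\to W'$.*

*(iii) Let $V_0$ be $M$-invariant. Let $E_1,E_2$ be linear maps of $V_0$ into itself with $\|E_iy\|\le c\delta\|My\|$. Put $\tilde L(y,q)=L(y,q)+(0,E_1y+E_2q)$. Then $e^{\tilde L}$ is admissible on $V_0\times V_0$.*

*Proof.* (i) By Proposition 5 and the bound on $\|M^{-1}\|$, we can follow any sequence in $V$ with $\|\xi_{t+1}-F\xi_t\|\le\rho\|\xi_t\|$, where $\rho=N^{-C}$. Take non-zero $a\in V_1$ and $a'\in V_2$, and put $a_t=F^ta$ and $a'_t=F^{t-n}a'$.

Let $R$ separate the two sets of moduli. Since $\|F^{\pm1}\|\le C$, expanding the Schur form bounds both $\|(F/R)^n|_{V_1}\|$ and $\|(F/R)^{-n}|_{V_2}\|$ by $(Cn)^{2N}$. Hence

$$\|a'_n\|/\|a_n\|\ge(Cn)^{-4N}\,\|a'_0\|/\|a_0\|.$$

Let $\phi=c\rho$, and choose $n\le N^C$ with $(1+\phi^2)^n\ge\phi^{-3}(Cn)^{4N}$. If the lines of $a_t$ and $a'_t$ make an angle at most $\phi$ for some $1\le t\le n$, we switch from one orbit to the other at that step.

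Otherwise put $\epsilon_t=\phi(1+\phi^2)^t\|a_0\|/\|a_0'\|$ and use

$$\xi_0=a_0,\qquad\xi_t=a_t+\epsilon_ta'_t\quad(0<t<n),\qquad\xi_n=\epsilon_na'_n.$$

The first step has relative error $O(\phi)$. So do the intermediate steps, because $\|\xi_t\|\ge\epsilon_t\|a'_t\|\sin\phi$. So does the last step, because $\|a_n\|\le\phi^2\epsilon_n\|a'_n\|$.

(ii) Let $\Delta$ be the difference of the rates. If $\Delta\le0$, apply (i) to $e^L$. Otherwise let $P_W$ be the orthogonal projection onto $W$. The map $(I-(1-e^{-\Delta})P_W)e^L$ is admissible on $W+W'$. Its eigenvalues on $W$ and on the quotient by $W$ all have the same modulus. Apply (i) with $V_1=V_2=W+W'$.

(iii) Since $M$ commutes with the blocks of $L$, Grönwall's inequality gives $|e^{t\tilde L}\xi|_M\le C|\xi|_M$ for $0\le t\le1$. The claim follows from Duhamel's formula. ∎

We note two consequences. First, (i) with $F=e^L$ shows that $\mathbb R^{2N}\to W$ if $W$ has the largest rate, and that $W\to\mathbb R^{2N}$ if $W$ has the smallest.

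Second, $\sigma$ in (ii) can be taken constant if the two eigenvalues of $M$ are bounded away from zero. Indeed, $M$ then acts with bounded norm, and with determinant bounded away from zero, on a real invariant space of dimension at most four.

### 3.4 Equalising Floquet exponents

Stability concerns all trajectories at once. To pass from one trajectory to all of them, we need only very weak control of the whole propagator.

**Lemma 7.** *There are $\rho=N^{-C}$ and a matrix $S$ with $\det S=\det e^L$ such that every $(I+E)S$ with $\|E\|\le\rho$ is the time-one propagator of a modulation of amplitude at most $\delta$.*

*Proof.* Let $n_i=(0,e_i)$, and let $\pi_i,\pi_i'$ be the functionals $\xi\mapsto s_i$ and $\xi\mapsto\dot s_i$. Then $\pi_in_j=0$ and $\pi_i'n_j=M_{ij}$. The modulations multiply the matrices in $\mathcal B=\{n_j\pi_j,\ n_j\pi_j'\}_{j\le N}$. Put $R_i=n_i\pi_i'$, so that $R_i^2=mR_i$.

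As a reference modulation, let the generator take the values $L'=L$ and $L'=L\pm R_i/2N$, for $i\le N$, on $2N+1$ consecutive intervals of length $\tau$. Afterwards let it equal $L$. Its time-one propagator $S$ has the required determinant.

We claim that every matrix of unit norm is a combination, with coefficients at most $N^C$, of the matrices $\operatorname{ad}_{L'}^kB$ with $k\le2$ and $B\in\mathcal B$. Differences in $L'$ yield

$$[R_i,B],\qquad[R_i,[R_i,B]],\qquad[L,[R_i,B]]+[R_i,[L,B]].$$

We have $m[R_i,B]+[R_i,[R_i,B]]=2mR_iB-2R_iBR_i$, and the last term is a multiple of $R_i$. So we obtain $R_iB$, that is, $M_{ij}n_i\pi_j$ and $M_{ij}n_i\pi'_j$. By Lemma 1(i) these give all matrices whose first $N$ rows vanish.

Modulo such matrices, the third expression equals $L(R_iB-2BR_i)$. The choice $B=n_j\pi_j$ gives $Ln_i\pi_j$. The choice $B=R_j$, combined with the same expression with $i$ and $j$ exchanged, gives $Ln_i\pi_j'$. The first component of $Ln_i$ is $e_i$, so the claim follows.

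Now differentiate $S^{-1}\Phi(1)$ at the reference modulation. In a direction $Z$ of unit Frobenius norm, the image of the unit ball has support function

$$A=\sum_{B\in\mathcal B}\int_0^1|g_B(t)|\,dt,\qquad g_B=\operatorname{tr}(Z^T\Phi^{-1}B\Phi).$$

On the interval with generator $L'$ we have $\Phi=I+O(N\tau)$, and so $g_B^{(k)}=(-1)^k\operatorname{tr}(Z^T\operatorname{ad}_{L'}^kB)+O(N\tau)$. Taylor's formula and the equivalence of norms on quadratic polynomials bound these derivatives, for $k\le2$, by $C(A\tau^{-3}+\tau)$.

The claim therefore gives $1\le N^C(A\tau^{-3}+N\tau)$. Taking for $\tau$ a sufficiently high power of $1/N$, we find $A\ge N^{-C}$. Graves' theorem completes the proof. ∎

**Proposition 8.** *(i) Suppose that $L$ has simple real eigenvalues $\lambda_1>\dots>\lambda_k$ exceeding the real parts of all the others. If $\mathbb R^{2N}\to W$ for the mode $W$ of $\lambda_k$, then $\Lambda(\delta)\le(\lambda_1+\dots+\lambda_k)/k$.*

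*(ii) If $\mathbb R^{2N}\to\mathbb R^{2N}$, then some modulation of amplitude at most $\delta$ and period at most $N^C$ gives all $2N$ Floquet exponents the real part $\lambda_{\rm tr}$.*

*Proof.* Both parts use one construction. Let $B$ be a propagator with simple eigenvalues $\beta_1>\dots>\beta_k>0$ exceeding the others in modulus. Let $w_1,\dots,w_k$ be their unit eigenvectors, and suppose that $\mathbb R^{2N}\to\mathbb Rw_k$. Choose a propagator $H$ that carries $Sw_1$ into $\mathbb Rw_k$.

Complete the $w_j$ by a basis of the complementary invariant subspace. In this basis the first column of $HS$ is a multiple of the $k$th basis vector. The propagators $G=H(I+E)S$ with $\|E\|\le\rho/4$ cover a ball of some radius $\rho'\le1$ about $HS$.

Add $t\in[0,\rho'/2]$ to each entry of $HS$ just above the diagonal. The minor $\Delta_j$ with rows $1,\dots,j-1$ and columns $2,\dots,j$ is a monic polynomial in $t$, with $\Delta_1=1$. Choosing $t$ away from all their roots, we obtain $|\Delta_j|\ge(c\rho'/N^2)^{2N}$.

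Next replace the first $k-1$ entries of the first column by unknowns $a_1,\dots,a_{k-1}$, and call the result $G$. Consider the equations

$$(\beta_1\cdots\beta_j)^{-n}\operatorname{tr}\textstyle\bigwedge^j(GB^n)=0,\qquad j=1,\dots,k-1. \tag{8}$$

They are affine in $a$. As $n\to\infty$, the $j$th left-hand side tends to the leading $j\times j$ minor of $G$. This minor is linear in $a_1,\dots,a_j$, and the coefficient of $a_j$ is $\pm\Delta_j$. The limiting system is thus triangular and invertible, with solution $a=0$. For large $n$, Eq. (8) has a solution with $\|a\|\le\rho'/2$.

Rescaling $I+E$ to determinant one preserves Eq. (8) and keeps $\|E\|\le\rho$. We repeat the modulation that produces $GB^n$ periodically.

(i) Take $B=e^L$. The spectral radius of $GB^n$ is at most $2\max_j|\operatorname{tr}\bigwedge^j(GB^n)|^{1/j}$. Only $j\ge k$ contribute, so it is at most $\exp[n(\lambda_1+\dots+\lambda_k)/k+o(n)]$. The period is $n$ plus a fixed number. Let $n\to\infty$.

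(ii) We first construct a suitable $B$ with $k=2N$. In an orthonormal basis, $S$ is block triangular, with diagonal blocks of size one or of the form $\left(\begin{smallmatrix}d&g\\-g'&d\end{smallmatrix}\right)$ with $g,g'>0$. We may shift $d$, and increase $g$ and $g'$ together, by up to $c\rho$. This moves the eigenvalue $d+i\sqrt{gg'}$ over a square of side $c\rho$. For a fixed even $n_0$ of order $1/\rho$, we can therefore make all arguments multiples of $2\pi/n_0$.

The $n_0$th power of the perturbed matrix is triangular, with positive diagonal. A further diagonal perturbation of its last factor gives $\beta_j/\beta_{j+1}\ge1+c\rho/N$ for all $j$. Rescale each factor to determinant $\det S$, and call the product $B$.

The spectral projections of $B$ are Lagrange polynomials in $B$, so its eigenbasis has condition number at most $\exp(N^C)$. The same bound follows for $\|HS\|$, for $1/\rho'$ and for the inverse of the triangular system. The coefficients of Eq. (8) differ from their limits by at most $\exp(N^C)(1+c\rho/N)^{-n}$. Hence a polynomial $n$ suffices.

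If $T$ is the resulting period, $\Phi(T)$ has characteristic polynomial $w^{2N}+\det\Phi(T)$. By construction $\det\Phi(T)=e^{T\operatorname{tr}L}$. All its roots therefore have modulus $e^{T\lambda_{\rm tr}}$. ∎

## 4 Results

### 4.1 Symmetric couplings

For $\Gamma=1$ the unstable phase of [2] is the phase of exponential growth, $2J>m$. Define

$$\lambda_{\max}=\lambda_+(m-2J),\qquad \lambda_{\rm av}=\frac{\int_{m-2J}^0\lambda_+(z)\sqrt{4J^2-(z-m)^2}\,dz}{\int_{m-2J}^0\sqrt{4J^2-(z-m)^2}\,dz}.$$

The first is the growth rate found in [2]. The second is the mean rate of the unstable modes. We have $\lambda_{\max}>\lambda_{\rm av}>0>\lambda_{\rm tr}$.

**Theorem 1.** *Let $\Gamma=1$ and $2J>m$. There are constants $\gamma_0,c,C>0$ such that, for every $\varepsilon>0$, the following hold w.h.p., uniformly in $\gamma\in[0,\gamma_0]$.*

*(a) If $\delta\le N^{-2/3-\varepsilon}$, then $\Lambda(\delta)=\lambda_{\max}+o(1)$.*

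*(b) If $N^{-2/3+\varepsilon}\le\delta\le c(\sqrt\gamma+N^{-1/5})$, then*

$$\lambda_{\rm av}-C\delta-o(1)\le\Lambda(\delta)\le\lambda_{\rm av}+o(1).$$

*Moreover $\Lambda(\delta)\ge\lambda_{\rm av}/2$, so no modulation of this or any smaller amplitude gives stability.*

*(c) If $\delta\ge C\sqrt\gamma+N^{-1/5+\varepsilon}$, then some modulation of amplitude at most $\delta$ and period at most $N^C$ gives all $2N$ Floquet exponents the real part $\lambda_{\rm tr}$. Hence*

$$\lambda_{\rm tr}-m\delta/2\le\Lambda(\delta)\le\lambda_{\rm tr}.$$

The phase diagrams of [2] have $\gamma=0$. In that case Theorem 1 gives, in probability,

$$\Lambda(N^{-a})\longrightarrow\begin{cases}\lambda_{\max},&a>2/3,\\ \lambda_{\rm av},&1/5<a<2/3,\\-\mu m/2,&0<a<1/5.\end{cases}$$

A heuristic count, which ignores constants, explains the exponent $1/5$. A mode with small $z<0$ grows at rate $\sqrt{|z|}$, and a modulation changes this rate by a relative amount $\delta$. Neighbouring modes can thus be exchanged while $1/(N|z|)\lesssim\delta$, which is down to rate $(N\delta)^{-1/2}$. On the stable side, parametric resonance drives an oscillation with $z>0$ at rate $\delta\sqrt z-\mu z$, which is at best $\delta^2$. The two ranges meet when $\delta^5\approx1/N$.

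In the proof we may assume that $\varepsilon$ is small. We apply rigidity with an exponent much smaller than $\varepsilon$.

#### 4.1.1 Proof of the lower bounds

For (a), rigidity gives $z_j-z_1\ge c(j/N)^{2/3}$ at $j=\lceil N^\varepsilon\rceil$. One of the preceding gaps therefore has length at least $cN^{-2/3-\varepsilon/3}$. Place $-\zeta$ at its midpoint. Then $x\ge c$ and $\theta\ge cN^{-2/3-\varepsilon/3}$, so Proposition 3 gives $\Lambda(\delta)\ge\lambda_{\max}-o(1)$. The zero modulation gives the reverse inequality.

For (b) with $\gamma\ge N^{-2/5}$, apply Proposition 3 with $x=\zeta=0$ and $\theta=1$.

Now let $\gamma<N^{-2/5}$. By rigidity, $[-4N^{-4/5},0]$ contains $O(N^{1/5})$ eigenvalues. We can therefore choose $\zeta\in[N^{-4/5},2N^{-4/5}]$ with $-\zeta$ at distance at least $c/N$ from the spectrum. Then $\theta\ge cN^{-1/5}$. By Eq. (3) we have $(x+\gamma)^2\ge\nu\zeta$, so also $\sqrt{x+\gamma}\ge cN^{-1/5}$. Thus Proposition 3 applies.

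In Eq. (5) we have $k\ge cN$. At most $O(N^{1/5})$ error terms are as large as $O(\delta N^{1/10})$, and the others are $O(\delta)$. In both ranges of $\gamma$ we obtain $\Lambda(\delta)\ge\lambda_{\rm av}-C\delta-o(1)$. This exceeds $\lambda_{\rm av}/2$ if $c$ is small.

The lower bound in (c) is Eq. (4).

#### 4.1.2 Descent through the growing modes

We claim that

$$W^+(z_j)\to W^+(z_{j+1})\quad\text{if}\quad z_{j+1}<0\ \text{ and }\ z_{j+1}-z_j\le c\delta|z_{j+1}|. \tag{9}$$

On the span of $\varphi_j$ and $\varphi_{j+1}$, replace $M$ by $z_jI$ in the definition of $L$. The resulting flow is admissible, by Eq. (2) and Lemma 6(iii). It has the same rate on $W^+(z_j)$ as on the line through $(\varphi_{j+1},\lambda_+(z_j)\varphi_{j+1})$. Lemma 6(i) takes us from the former to the latter.

This line lies in the $L$-invariant plane $\mathbb R\varphi_{j+1}\times\mathbb R\varphi_{j+1}$, whose largest rate is $\lambda_+(z_{j+1})$. A second use of Lemma 6(i) proves Eq. (9).

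Take $\delta=N^{-2/3+\varepsilon}$. All gaps are at most $N^{-2/3+\varepsilon/4}$, so Eq. (9) applies as long as $|z_{j+1}|\ge N^{-\varepsilon/2}$. Since $\mathbb R^{2N}\to W^+(z_1)$, Proposition 8(i) gives $\Lambda(\delta)\le\lambda_{\rm av}+o(1)$. As $\Lambda$ is non-increasing, this proves (b).

#### 4.1.3 Crossing to the decaying modes

Take $\delta=C\sqrt\gamma+N^{-1/5+\varepsilon}$ with $C$ large, and take $\gamma_0$ so small that $\delta\le\delta_0$. By Proposition 8(ii) and the first remark after Lemma 6, it suffices to connect $W^+(z_1)$ to a mode of smallest rate.

Near $z=0$ the gaps are at most $N^{-1+\varepsilon/2}$. Eq. (9) now leads as far as some $z_k\in[-2N^{-4/5},-N^{-4/5}]$. By Eq. (3), the rate $x_0=\lambda_+(z_k)$ is $O(N^{-2/5})$.

Put $z_*=\gamma+N^{-2/5}$. Choose consecutive eigenvalues $z_l<z_{l+1}$ within $N^{-1+\varepsilon}$ of $z_*$. Identify $V_0=\operatorname{span}(\varphi_l,\varphi_{l+1})$ with $\mathbb C$, and consider on it the equation

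$$\ddot y+(\mu z_*+\gamma)\dot y+\kappa y=0,\qquad \kappa=-\lambda_0^2-(\mu z_*+\gamma)\lambda_0,\qquad\lambda_0=x_0+i\sqrt{\nu z_*}.$$

It has the invariant real plane $W_0=\{(y,\lambda_0y):y\in V_0\}$, with rate $x_0$.

Both $x_0$ and $\gamma$ are $O(z_*)$, so $|\kappa-\nu z_*|=O(z_*^{3/2})$. Also $\|(M-z_*)|_{V_0}\|=O(N^{-1+\varepsilon})=O(z_*^{3/2})$. Leave the dynamics along $\varphi_k$ unchanged. By Eq. (2), the resulting perturbations on $\operatorname{span}(\varphi_k,\varphi_l,\varphi_{l+1})$ satisfy

$$\|E_iy\|\le O(\sqrt{z_*})\,\|My\|\le c\delta\|My\|.$$

Lemma 6(iii) and (i) give $W^+(z_k)\to W_0$.

Fix a small constant $z_0$, and reduce $\gamma_0$ so that $z_*<z_0/2$ and the following two statements hold.

- For $z_*/2\le z\le z_0$ the roots are complex, with rate $-(\mu z+\gamma)/2$.
- For $|z|\le2z_0$ both rates exceed $-\mu m/2$.

The largest rate of $L$ on $V_0\times V_0$ is then that of $W^-(z_l)$. Hence $W_0\to W^-(z_l)$.

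We now use Lemma 6(ii) to pass through the modes $W^-(z)$ for all larger eigenvalues $z$ of $M$, in increasing order. Below $z_0$, successive rates differ by at most $N^{-1+\varepsilon}$, while Eq. (2) allows $\sigma=cN^{-2/5}$. Above $z_0/2$, we may take $\sigma$ constant. The rates are $\tfrac12$-Hölder in $z$, so there they differ by $O(N^{-1/3+\varepsilon})$. In both ranges the difference is $o(\delta\sigma)$.

In particular we reach $W^-(m)$, whose rate is at most $-\mu m/2$. From there Lemma 6(i) leads to $W^-(z)$ for an eigenvalue $z\in[-2z_0,-z_0]$. The same Hölder estimate then lets us pass through all smaller eigenvalues.

We have reached $W^-(z)$ for every eigenvalue with $|z|>2z_0$. One of these modes has the smallest rate. This proves (c). ∎

### 4.2 Effects of asymmetry

For fixed small $\gamma>0$, Theorem 1 gives a barrier that does not vanish as $N\to\infty$. This barrier requires symmetry. A two-dimensional spectrum offers a route around $z=0$.

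**Theorem 2.** *Let $|\Gamma|<1$. Suppose that, at $\gamma=0$, some $z\in\mathcal E$ has $\operatorname{Re}\lambda_+(z)>0$. Then there is $\gamma_0>0$ such that, for any fixed $\gamma\in[0,\gamma_0]$ and fixed $\delta>0$, the conclusion of Theorem 1(c) holds w.h.p.*

*Proof.* Take an unstable root $\lambda$ at $\gamma=0$, and put $w=\mu\lambda+\nu$. Then $\operatorname{Re}w>\nu$ and $z=(2\nu-w-\nu^2/w)/\mu^2$, so $\operatorname{Re}z<\nu/\mu^2$. The ellipse contains the real segment from $\operatorname{Re}z$ to $m$. It therefore contains a point $z_c\in(0,4\nu/\mu^2)$. For small $\gamma$ the roots at $z_c$ are complex conjugates, so the two rates agree there.

For small $\gamma$ the largest rate over $\mathcal E$ is positive, and the smallest is below $-\gamma$. The rates at $z=0$ are $0$ and $-\gamma$. We can thus remove a small disc about zero from $\mathcal E$, keeping a connected set that contains $z_c$ and all points where the extreme rates are attained. The two rates are continuous on this set and agree at $z_c$. Together they take every value between the extremes.

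By Lemma 1(iii), the modes with $|z|$ above a small constant include those of largest and smallest rate, and their ordered rates have gaps $o(1)$. Lemma 6(ii) connects them in decreasing order. Proposition 8(ii) and Eq. (4) complete the proof. ∎

## 5 Conclusion

For symmetric couplings we have determined how far weak time-dependent stock policies can improve on the growth rate of [2]. Beyond amplitude $N^{-2/3}$ they can average over the unstable modes. To make use of the damping of the stable modes they need amplitude of order $\sqrt\gamma+N^{-1/5}$. Both statements hold up to factors $N^{o(1)}$ in the powers of $N$. The budget term thus damps each unit, yet it makes an unstable network harder to stabilise.

The constructions require precise knowledge of the couplings, and we do not claim that they tolerate errors. They also concern long times only. For times much shorter than $\log(1/\delta)$ the propagator stays close to $e^{tL}$, so the phase diagram of [2] still describes the initial growth of a shock.

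We have not determined the factors $N^{o(1)}$, the shortest possible period, or the amplitude exponent for $|\Gamma|<1$. Dilute and finitely connected networks are also left open.

## Appendix A. Random Matrix Theory

Standard Gaussian estimates give, w.h.p., $\|X\|\le C$ and $\max_i|r_i|\le N^{-1+\varepsilon}$. Hence $\|M\|\le C$. Each off-diagonal entry of $M$ has density at most $C\sqrt N$, so a union bound gives $\min|M_{ij}|\ge N^{-3}$.

**Proof of Lemma 1 for $\Gamma=1$.** Let $P=I-ee^T$. The block form follows from $Ue=0$ and $PUP=P(X+\operatorname{diag}r)P$.

Theorem 2.2 of [15] gives the stated distance between eigenvalues and semicircle quantiles for symmetric matrices with independent centred entries and uniformly subexponential tails. It requires the matrix of variances to be stochastic, with entries $O(1/N)$, a simple eigenvalue $1$, and all other eigenvalues bounded away from $\pm1$. These conditions hold for a multiple of $X$. Weyl's inequality and Cauchy interlacing transfer the estimate to $M'$.

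Consider the linear map $X\mapsto PUP$. If $X$ is in its kernel, then $X+\operatorname{diag}r=a\mathbf 1^T+\mathbf 1a^T$ for some vector $a$. The diagonal gives $r=2a$, and the row sums then force $a$ to be constant. Counting dimensions, the image consists of all traceless symmetric matrices on $e^\perp$. So $M'$ almost surely has simple spectrum.

Finally, $R=\|X\|_F$ is independent of $X/R$. Its density is at most $C\sqrt N$, and w.h.p. $R\le C\sqrt N$. Given $X/R$, each $m-z_j$ is proportional to $R$. Hence $\mathbb P(\min_j|z_j|\le t)\le CN^2t+o(1)$ for $t\le m/2$. Taking $t=N^{-3}$ bounds $\|M^{-1}\|$. ∎

**Proof of Lemma 1 for $|\Gamma|<1$.** Add to $X$ an independent Gaussian diagonal of variance $(1+\Gamma)J^2/N$. This gives the orthogonally invariant elliptic matrix $G$, and $\|U-GP\|\to0$ in probability.

The matrix $GP$ is block triangular. Its diagonal blocks are zero and an elliptic matrix of size $N-1$. By Theorem 2.10 of [16], the resolvent of the latter is w.h.p. uniformly bounded outside any fixed neighbourhood of its limiting ellipse. Hence $U$ has no eigenvalues there.

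Next write $X=\sqrt{1-|\Gamma|}\,X_1+\sqrt{|\Gamma|}\,X_2$. Here $X_1$ has independent entries, and $X_2$ is independent of it and symmetric or antisymmetric. Given $X_2$, the rows of $U$ are independent. Row $i$ is a fixed vector plus an isotropic Gaussian vector of variance $c/N$ on $\{e_i,\mathbf 1\}^\perp$.

Fix $z\ne0$. For $j\ne i$, the $j$th entry of $(U-z)(ae_i+a'\mathbf 1)$ is $aU_{ji}-a'z$. W.h.p. every column of $U$ has two off-diagonal entries differing by at least $N^{-2}$. A unit vector annihilated by all rows of $U-z$ except the $i$th is then at distance at least $N^{-C}$ from $\operatorname{span}(e_i,\mathbf 1)$. Conditioning on those rows, we find that w.h.p. each row is at distance at least $N^{-C}$ from the span of the others. Thus $\|(U-z)^{-1}\|\le N^C$. The case $z=m$ proves (i).

By Gaussian concentration, a row is at distance at least $c\sqrt{j/N}$ from the span of $N-j$ given other rows, with probability $1-e^{-cj}$, for $j\ge\sqrt N$. Delete $\lceil j/2\rceil$ rows, and use the identity between the sum of inverse squared singular values and the sum of inverse squared row distances. As in [17], this shows that the $j$th smallest singular value of $U-z$ is at least $cj/N$ for all $j\ge2\sqrt N$.

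The same bounds hold for $G-z$. Since $U-G$ is a rank-one matrix plus a matrix of vanishing norm,

$$N^{-1}\log|\det(U-z)|-N^{-1}\log|\det(G-z)|\to0$$

in probability. For matrices of bounded norm, this convergence for almost every $z$ implies that the two empirical spectral measures have the same limit [17, Theorem 2.1]. For $G$ that limit is uniform on the ellipse [18]. This proves (iii). ∎

**Proof of Lemma 2.** Let $K$ be the complement of $D$. It suffices to bound $\|(U-z)x\|$ and $\|(U^T-z)x\|$ below for $|z|\le C$ and unit vectors $x$ supported on $K$. We may drop $\operatorname{diag}r$, whose norm vanishes.

Up to a multiple of $\mathbf 1$, we then have $(U-z)x=(X-z)\tilde x$ with $\tilde x=x-\mathbf 1\mathbf 1^Tx/(N-1)$. For $U^T$ the same holds with $X^T$ and $\tilde x=x$. In both cases $\tilde x$ is constant on $D$, with $\|\tilde x\|\le1$ and $\|\tilde x_K\|\ge0.48$. As $X^T$ has the law of $X$, we treat $X$ only.

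Let $Q_D$ project orthogonally onto the vectors supported on $D$ with zero sum, and similarly for other sets. Then $Q_D(X-z)\tilde x=Q_DX\tilde x$. The net arguments below are made on the event $\|X\|\le C$.

Fix $K_0\subset K$ of size $\lfloor0.48N\rfloor$. For a fixed real unit vector $w$ supported on $K_0$,

$$\mathbb P(\|Q_DXw\|\le\tau)\le(C\tau)^{|D|-1}.$$

A net of size $(C/\tau)^{|K_0|}$ shows that, for a small constant $\tau$, we have $\|Q_DXw\|\ge\tau$ for all such $w$, except with probability $3^{-N}$.

Restrict $Q_DX$ to the vectors that are constant on $D$. Let $V$ be the complex span of its right singular vectors with singular value below $\tau$, including its kernel. By the preceding bound, $\dim V\le|K|+1-|K_0|\le0.04N$. The space $V$ depends only on the rows in $D$, and we condition on these.

Fix $z$ and $w\in V$ with $\|w\|\le1$ and $\|w_K\|\ge1/3$. Let $K_2$ consist of the $\lfloor|K|/2\rfloor$ coordinates in $K$ where $|w|$ is smallest, and let $K_1=K\setminus K_2$. Then $\|w_{K_1}\|\ge c$. The block of $X$ with rows $K_2$ and columns $K_1$ has independent entries. It is independent of the rows in $D$ and of the remaining entries in the rows $K_2$. Hence, for small $t$,

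$$\mathbb P(\|Q_K(X-z)w\|\le t)\le\mathbb P(\|Q_{K_2}(X-z)w\|\le t)\le(Ct)^{N/4}.$$

A net in $(w,z)$ has size $(C/t)^{0.08N+2}$. For a small constant $t$ we therefore have $\|Q_K(X-z)w\|\ge t$ for all such $w$ and $z$, except with probability $3^{-N}$. Both estimates survive a union bound over the at most $2^N$ sets $D$.

Suppose now that $(X-z)\tilde x$ is within $\kappa$ of a multiple of $\mathbf 1$. Then $\|Q_DX\tilde x\|\le\kappa$, so $\tilde x$ is within $\kappa/\tau$ of its projection $w$ onto $V$. It follows that $\|Q_K(X-z)w\|\le\kappa+C\kappa/\tau$. For a small constant $\kappa$ this contradicts the last estimate. ∎
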